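# Multiple Information Sources on a Solvable Grid Can Be Located to Within $t^{1/6}$, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately multiple information sources can be located from one snapshot in an exactly solvable Susceptible-Infected-Recovered (SIR) model on the square grid. Vertical links are reliable, horizontal links succeed with a known probability and are retried, and a node recovers only after all its neighbors are informed. Suppose that a bounded but unknown number of sources have spread for unknown times of order $t$, and that each still contributes a curved piece to the boundary of the outbreak. We give an algorithm that counts the sources and estimates every position and starting time with an error of order $t^{1/6}$, although the boundary fluctuates on the scale $t^{1/3}$. No estimator has a smaller order of error in the worst case. The same scale is a resolution limit. Between two other outbreaks, a group of simultaneous sources of diameter $D$ can be distinguished from one source if $t^{1/6}\ll D\ll t$, and in the worst case cannot be if $D\ll t^{1/6}$.

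**Index Terms**—Information source detection, multiple information sources, minimax rate, first-passage percolation, KPZ growth

## 1 Introduction

The mathematical study of source detection began with the rumor centrality estimator of Shah and Zaman [1]. It was extended to multiple sources in [2], and Zhu and Ying [3] treated the SIR model, in which recovered nodes look like susceptible ones. Chen, Zhu and Ying [4] combined the two difficulties. For a known number of well-separated sources on a regular tree, they proved that each output of their algorithm is within a constant distance of some source with high probability. For networks with cycles, and for estimating the number of sources, they gave heuristics. Later guarantees cover Erdős–Rényi graphs [5], which are locally tree-like, and the starting point of a random walk on a lattice [6]. See [7] for a recent survey.

In a spatial network, different outbreaks merge, and a source leaves only a piece of a randomly fluctuating front. It is natural to ask how much that piece reveals. Planar fronts are expected to obey Kardar–Parisi–Zhang (KPZ) scaling, with fluctuations $t^{1/3}$ and correlation length $t^{2/3}$. On this basis, simulations and scaling arguments [8], [9] predict that the mean radius of a cluster fluctuates by $t^{1/6}$. That prediction concerns one statistic, and does not exclude a much better estimator that uses the fine structure of the front. We know of no earlier polynomial minimax rate for source detection in a lattice epidemic.

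This paper obtains such a rate in a solvable model. We give an algorithm with error $O(t^{1/6})$ for a bounded, unknown number of sources that each expose a curved piece of front. We prove a matching lower bound for all estimators. We also show, for sources lying between two other outbreaks, that $t^{1/6}$ is the worst-case threshold for telling one source from several. An isolated source is found exactly in this model, so the error is caused by the merging of outbreaks.

The model differs from that of [4] in its transmission rule, and in that recovery never blocks the spread. Our theorems do not cover the model of [4]. First-passage models with one deterministic direction were connected to solvable particle systems in [10], [11]. The front in our model has the law of the arctic boundary of the Aztec diamond [12], [13].

## 2 Basic Model

### 2.1 SIR Model

The network is the grid $\mathbb Z^2$, and time is slotted. Fix $q\in(0,1)$ and $p\in[0,1]$. A node is *informed* if it is infected or recovered. A node infected in slot $n$ behaves as follows.

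- It transmits to its two vertical neighbors in slot $n+1$.
- It tries each horizontal neighbor in slots $n+1,n+3,n+5,\dots$. Each attempt succeeds independently with probability $q$.
- Whenever it ends a slot with no susceptible neighbor, it recovers in the next slot with probability $p$.

A susceptible node that receives a transmission becomes infected. This describes flooding over unreliable links, with one slot spent waiting for an acknowledgment.

Equivalently, directed edges have independent passage times. These equal $1$ on vertical edges, and $1+2i$ with probability $q(1-q)^i$, $i\ge0$, on horizontal edges. Let $T(u,v)$ be the least passage time of a path from $u$ to $v$, and let $\mathcal A_n(u)=\{v:T(u,v)\le n\}$.

Lemma 6 shows that $\mathcal A_n(0)/n$ approaches the convex set $\mathcal B$ bounded by the two arcs

$$\Gamma=\Big\{(x,y):\frac{x^2}{q}+\frac{y^2}{1-q}=1,\ |y|<1-q\Big\}$$

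and the four *straight sides* $\{|x|+|y|=1,\ |y|\ge1-q\}$. Let $\Gamma_\delta$ be the part of $\Gamma$ with $|y|\le1-q-\delta$.

### 2.2 Problem Description

Source $i$ is an integer triple $\theta_i=(\zeta_i,t_i)$, meaning that node $\zeta_i$ receives the information $t_i$ slots before the snapshot. The informed set is then $\bigcup_{i=1}^S\mathcal A_{t_i}(\zeta_i)$. We call $\zeta_i+t_i\mathcal B$ the *region* of $\theta_i$. The snapshot shows only which nodes are infected. The goal is to estimate $S$ and all the $\theta_i$.

A source buried inside other regions does not appear on the front, so we need a visibility condition. A configuration is **$(\delta,t)$-exposed** if $1\le S\le1/\delta$ and, for every $i$:

- $\delta t\le t_i\le t$;
- some point of $\zeta_i+t_i\Gamma_\delta$ is at distance at least $\delta t$ from every other region.

The regions may overlap. Estimators may use $q$, $\delta$ and the scale $t$. Distances are Euclidean. Constants $c,C>0$ may depend on fixed parameters, but not on $t$ or $n$.

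**TABLE 1. Notations**

| Symbol | Meaning |
|---|---|
| diagonal $h$ | the nodes $(x,y)$ with $x+y=h$ |
| $L_n(h)$ | $\max\{x\ge0:(x,h-x)\in\mathcal A_n(0)\}$, for $-n\le h\le n$ |
| $\bar L_n(h)$ | the expectation of $L_n(h)$ |
| $\ell_n(k)$ | $L_n(2k-n)$, for $0\le k\le n$ |
| $f(h,n)$ | $qh+\sqrt{q(1-q)(n^2-h^2)}$ |
| bulk | $h/n$ in a fixed compact subinterval of $(2q-1,1)$, or $k/n$ in one of $(q,1)$ |
| $d_{TV}$ | total variation distance |

## 3 Main Results

### 3.1 Multi-Source Detection on the Grid

Algorithm 1 uses small constants $\epsilon\ll\eta\ll\rho$ that depend only on $q$ and $\delta$.

**Algorithm 1. Clustering and Front Averaging**

1. Let $O$ be the set of infected nodes that have a non-infected neighbor. Accept an integer triple $(\zeta,s)$ with $\delta t\le s\le t$ if, for some $w\in\zeta+s\Gamma_\delta$, every point of $\zeta+s\Gamma$ within $\delta^2t/2$ of $w$ is within $\sqrt\epsilon\,t$ of $O$.
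2. Select a maximal family of accepted triples with pairwise distances greater than $2\eta t$. Apply steps 3–5 to each selected triple $\theta^\circ=(\zeta^\circ,s^\circ)$.
3. Choose $w^\circ\in\zeta^\circ+s^\circ\Gamma_\delta$ at distance at least $\delta t/2$ from the regions of the other selected triples. If $w^\circ$ is on the left arc, perform the remaining steps in coordinates reflected through the origin.
4. Use a fixed partition of $\mathbb Z$ into blocks of length $\lfloor\rho t\rfloor$. Let $I_1,I_2,I_3$ be the block containing $\lfloor w_1^\circ+w_2^\circ\rfloor$ and its two neighbors. Let $X(h)$ be the largest first coordinate of an infected node on diagonal $h$ within $q\delta t/8$ of $w^\circ$. Let $Y_r$ be the average of $X(h)$ over $I_r$.
5. Output an integer triple $\theta=(a,b,s)$ within $\eta t$ of $\theta^\circ$ that minimizes $\max_r|Y_r-M_r(\theta)|$, where
$$M_r(a,b,s)=a+\frac1{|I_r|}\sum_{h\in I_r}\bar L_s(h-a-b).$$

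If a step cannot be performed, the algorithm outputs nothing. The first two steps count the sources and locate them roughly. The last three fit each source to three averages of its own front. The means $\bar L_s$ can be computed from the explicit law (6) below.

### 3.2 Performance Analysis

**Theorem 1.** *Fix $q,p,\delta$. For every $(\delta,t)$-exposed configuration and every $R\ge1$, with probability at least $1-CR^{-2}-o(1)$, Algorithm 1 outputs exactly $S$ triples, which can be ordered so that*

$$\max_i|\hat\theta_i-\theta_i|\le Rt^{1/6}.$$

*The term $o(1)$ tends to zero as $t\to\infty$, uniformly over the configurations.*

For the converse, fix distinct points $\xi_1=0,\xi_2,\dots,\xi_S\in\mathbb R^2$ such that the interiors of $\xi_j+\mathcal B$, $j\ge2$, cover the four straight sides of $\mathcal B$. One example is

$$S=3,\qquad \xi_2=(0,1-q),\qquad \xi_3=-\xi_2.\tag{1}$$

For a finite set $\mathcal Z\subset\mathbb Z^2$, let $P_{\mathcal Z}$ be the law of the snapshot when sources of age $t$ are placed at $\mathcal Z$ and at $\lfloor t\xi_j\rfloor$, $j\ge2$.

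**Theorem 2.** *Uniformly over $z\in\mathbb Z^2$ with $z_1+z_2$ even and $|z|\le t^{1/6}$,*

$$d_{TV}(P_{\{0\}},P_{\{z\}})\le C|z|\,t^{-1/6}+o(1).$$

*If also $|z_2|\le|z_1|$, the same bound holds for $d_{TV}(P_{\{0\}},P_{\{0,z\}})$.*

These bounds lead to two thresholds.

**Theorem 3.** *Fix $q$ and $p$.*

*(a) Fix a sufficiently small $\delta$. Consider the task of counting the sources and estimating all $\theta_i$ within distance $r_t$. The best worst-case success probability over $(\delta,t)$-exposed configurations tends to $1$ if $r_t/t^{1/6}\to\infty$, and to $0$ if $r_t/t^{1/6}\to0$.*

*(b) In example (1), let $\mathcal Z$ lie within $\eta t$ of the origin, for a sufficiently small constant $\eta$. Consider testing $|\mathcal Z|=1$ against $\operatorname{diam}\mathcal Z\ge D_t$, where $1\le D_t\le\eta t$. The least sum of the two worst-case error probabilities tends to $0$ if $D_t/t^{1/6}\to\infty$, and to $1$ if $D_t/t^{1/6}\to0$.*

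The proofs have three main steps.

1) The front of one source is the top row of a Markov chain of partitions (Section 4).

2) Covariances along the front are summable on the scale $t^{2/3}$, so its averages have variance $O(t^{1/3})$ (Section 5).

3) Moving a whole curved piece of the front by one unit changes its law by only $O(t^{-1/6})$ in Hellinger distance (Section 6). To prove this, we shift the top $j$ rows of the chain, and let $j$ jump at random so that the cut stays in a wide gap.

## 4 The Front of a Single Source

### 4.1 A Recursion

Write $T(x,y)=T(0,(x,y))$. Then $T(x,y)\equiv x+y\pmod2$, and $T$ differs by one between vertical neighbors. Hence $L_n(h)=L_{n-1}(h)$ when $h\not\equiv n\pmod 2$.

A path that returns to a column can be shortened by a vertical segment. So the halves $x\ge0$ and $x\le0$ of $\mathcal A_n(0)$ are independent. A path to $(x+1,y)$, where $x\ge0$, leaves column $x$ at some $(x,y')$ and then needs time at least $1+|y-y'|$. Thus $T(x+1,y)\ge T(x,y)+1$, and

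$$(x,y)\in\mathcal A_n(0),\ x\ge1\quad\Longrightarrow\quad(x-1,y),\ (x-1,y\pm1)\in\mathcal A_n(0).\tag{2}$$

Set $\ell_n(n+1)=0$. There are independent Bernoulli$(q)$ variables $\omega_{n,k}$ such that

$$\ell_{n+1}(k)=\max\{\ell_n(k),\ \ell_n(k-1)+\omega_{n,k}\},\qquad1\le k\le n+1.\tag{3}$$

Indeed, vertical transmissions reach the nodes with $0\le x\le\max\{\ell_n(k),\ell_n(k-1)\}$ on diagonal $2k-n-1$. A horizontal transmission can add only the right neighbor of the last informed node $u$ on diagonal $2k-n-2$. Node $u$ has not succeeded earlier, since otherwise $u+(1,-1)$ would be informed by time $n$. By parity, it makes a fresh attempt in slot $n+1$.

### 4.2 A Chain of Partitions

For partitions, write $\mu\prec\lambda$ if $\lambda_{i+1}\le\mu_i\le\lambda_i$ for all $i$, and $\mu\prec'\lambda$ if $\lambda_i-\mu_i\in\{0,1\}$ for all $i$. Put $|\lambda|=\sum_i\lambda_i$ and $\alpha=q/(1-q)$. The *ensemble of order $n$* is the random sequence

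$$\emptyset=\mu^0\prec'\lambda^1\succ\mu^1\prec'\cdots\prec'\lambda^n\succ\mu^n=\emptyset$$

with probability proportional to $\prod_k\alpha^{|\lambda^k|-|\mu^{k-1}|}$. The next lemma is the known domino shuffling correspondence [12], in the form of [14]. The Schur function identities that we use are in [15, Ch. I].

**Lemma 4.** *The vectors $(\ell_n(k))_{k=1}^n$ and $(\lambda_1^k)_{k=1}^n$ have the same law.*

*Proof.* Put $\lambda^0=\lambda^{n+1}=\emptyset$. The skew Cauchy identity states that

$$(1+\alpha)\sum_{\mu:\ \lambda^{k-1}\succ\mu\prec'\lambda^k}\alpha^{|\lambda^k|-|\mu|}=\sum_{\nu:\ \lambda^{k-1}\prec'\nu\succ\lambda^k}\alpha^{|\nu|-|\lambda^{k-1}|}.$$

Given the $\lambda^k$, sample $\nu^1,\dots,\nu^{n+1}$ independently with the weights on the right. By the identity, $\lambda^0,\nu^1,\lambda^1,\dots,\nu^{n+1},\lambda^{n+1}$ is the ensemble of order $n+1$. The constraints on different rows of $\nu^k$ are separate, so $\nu_1^k=\max\{\lambda_1^k,\lambda_1^{k-1}+\omega_k\}$ with independent Bernoulli$(q)$ variables $\omega_k$. This is (3), and induction completes the proof. □

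Regard $\mu^{k-1}$ and $\lambda^k$ as having $N=n+1-k$ rows, some possibly zero. For a partition $\nu$ with $N$ rows, let

$$d_{il}(\nu)=\nu_i-\nu_l+l-i,\qquad D(\nu)=\prod_{i<l\le N}\frac{d_{il}(\nu)}{l-i}.$$

The Pieri and branching rules show that the ensemble is a Markov chain with alternating *up* and *down* kernels

$$P(\mu,\lambda)=\frac{\alpha^{|\lambda|-|\mu|}}{(1+\alpha)^N}\frac{D(\lambda)}{D(\mu)}\mathbf 1_{\mu\prec'\lambda},\qquad P(\lambda,\mu)=\frac{D(\mu)}{D(\lambda)}\mathbf 1_{\mu\prec\lambda}.\tag{4}$$

A down step removes one row.

Let $\chi_\nu$ be the Schur polynomial of $\nu$ divided by $D(\nu)$, and let $\kappa(z)=1-q+qz$. In conditional expectation, an up step multiplies $\chi$ by $\prod_i\kappa(z_i)$, and a down step sets its last variable to $1$. Thus, for $k<k'$ and $N'=n+1-k'$,

$$\mathbb E\chi_{\lambda^k}(z)=\prod_{i\le N}\kappa(z_i)^k,\qquad \mathbb E[\chi_{\lambda^{k'}}(z)\mid\lambda^k]=\chi_{\lambda^k}(z,1,\dots,1)\prod_{i\le N'}\kappa(z_i)^{k'-k}.\tag{5}$$

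By (5) and the dual Cauchy identity, the *particles* $x_i=\lambda_i^k+N-i$ form the Krawtchouk ensemble on $\{0,\dots,n\}$ (see [16] and [13, (2.6)]):

$$\mathbb P(x)\propto\prod_{i<l}(x_i-x_l)^2\prod_i\binom n{x_i}q^{x_i}(1-q)^{n-x_i}.\tag{6}$$

The same holds for $\mu^{k-1}$, with $n-1$ in place of $n$.

### 4.3 Estimates

Fix $K=20$. Let $u_j$ be the vector whose first $j$ entries are $1$ and whose other entries are $0$. Define

$$R_{j,r}(\nu)=\frac{D(\nu+ru_j)}{D(\nu)}=\prod_{i\le j<l}\Big(1+\frac r{d_{il}}\Big),\qquad V_j=2\log R_{j,1}-\log R_{j,2}.$$

Each pair $(i,l)$ contributes $\log(1+1/(d_{il}(d_{il}+2)))$ to $V_j$, so

$$\tfrac14\sum_{i\le j<l}d_{il}^{-2}\le V_j\le\sum_{i\le j<l}d_{il}^{-2}.\tag{7}$$

Put $V_*=\min_{1\le j\le K}V_j$ and $\Phi=\sum_{l>K}1/d_{Kl}$. The next lemma is proved in Appendix A.

**Lemma 5.** *In (6), let $N/n$ lie in a fixed compact subset of $(0,1-q)$, and put $x_*=(\sqrt{q(n-N)}+\sqrt{(1-q)N})^2$. There is a constant $C_0$ such that, for large $n$ and all $r\ge1$,*

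$$\mathbb P(|x_1-x_*|>rn^{1/3})\le Ce^{-cr},\qquad \mathbb EV_*^2\le Cn^{-4/3},\qquad \mathbb P(\Phi>C_0)\le Cn^{-4/3}.$$

**Lemma 6.** *(a) For fixed $\epsilon>0$, with probability at least $1-Ce^{-cn^{2/3}}$,*

$$(1-\epsilon)n\mathcal B\cap\mathbb Z^2\subset\mathcal A_n(0)\subset(1+\epsilon)n\mathcal B.$$

*(b) Uniformly in the bulk, $\bar L_n(h)=f(h,n)+O(n^{1/3})$ and*

$$\bar L_{n+1}(h+1)-\bar L_n(h)=(\partial_h+\partial_n)f(h,n)+o(1).$$

*Proof.* Since $\lambda_1^k=x_1-N+1$, Lemmas 4 and 5 show that $(L_n(h)-f(h,n))/n^{1/3}$ has exponential tails in the bulk. This gives the first part of (b).

The points $(f,h-f)$ trace the right arc of $n\Gamma$. Choose a bulk range that omits only sufficiently short ends of this arc. Every point of $\mathcal B\cap\{x\ge0\}$ lies in a cone $\{x\le x_0-|y-y_0|\}$ with apex on the closed right arc. Every point of $\{x\ge0,\ x+|y|\le1\}\setminus\mathcal B$ lies to the right of that arc. Now (2), the bound $T(x,y)\ge|x|+|y|$ and symmetry give (a).

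It remains to control the increments. Extend $\ell_n(k)=k$ to $k<0$. Put $y_N=\ell_n(n+1-N)+1-\ell_n(n+2-N)$ for $N\ge2$, and $y_1=\infty$. By (3), with the coins relabeled, $\ell_n(n+1-N)$ increases by $1-(1-\omega_N)\mathbf 1_{y_N>0}$ when $n$ increases by one. Hence

$$y_N\ \mapsto\ y_N-(1-\omega_N)\mathbf 1_{y_N>0}+(1-\omega_{N-1})\mathbf 1_{y_{N-1}>0}.$$

This update is monotone and starts from the minimal state, in which $y_N=0$ for all $N\ge2$. So $\mathbb P(y_N>0)$ increases with $n$, and $\bar L_n(h)$ is concave in the direction $(1,1)$. Its increment therefore lies between the difference quotients over $\lfloor n^{2/3}\rfloor$ steps forward and backward. Both equal $(\partial_h+\partial_n)f+O(n^{-1/3})$. □

## 5 Proof of Theorem 1

We use the FKG inequality [17]: increasing functions are nonnegatively correlated under a log-supermodular probability on a finite distributive lattice. It applies to the ensemble, whose constraints are preserved by coordinatewise maxima and minima, and whose log-weight is linear.

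The covariance of the limiting Airy process decays quadratically [18], but we need a bound for finite $n$ at all distances. Our proof combines Newman's covariance comparison [19] with the difference operator method of [20].

**Lemma 7.** *For every set $I$ of bulk diagonals, $\operatorname{Var}\sum_{h\in I}L_n(h)\le Cn^{7/3}$.*

*Proof.* After splitting $I$ by parity, it suffices to prove, for bulk $k\le k'$, that

$$\operatorname{Cov}(\lambda_1^k,\lambda_1^{k'})\le Cn^{2/3}(1+u)^{-3/2},\qquad u=(k'-k)n^{-2/3}.\tag{8}$$

Lemma 5 gives this for bounded $u$. For large $u$, put $r=u^{1/6}$, $\beta=1/(rn^{1/3})$ and $Q=e^\beta$. Primes refer to level $k'$.

*Reduction to exponential sums.* Let $E_k=\sum_iQ^{x_i}$, and define

$$Z=\max\{x_1,\ x_*-1/\beta\},\qquad Y=\beta^{-1}e^{1-\beta x_*}E_k.$$

Both $Z$ and $Y-Z$ are increasing functions of the ensemble. By FKG, $\operatorname{Cov}(Z,Z')\le\operatorname{Cov}(Y,Y')$. Lemma 5 gives $\|Z-x_1\|_2\le Cn^{1/3}e^{-cr}$, so

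$$\operatorname{Cov}(x_1,x_1')\le C\beta^{-2}Q^{-x_*-x_*'}\operatorname{Cov}(E_k,E_{k'})+Cn^{2/3}e^{-cr}.\tag{9}$$

*An exact formula.* Let $\mathsf T_i$ multiply the variable $z_i$ by $Q$. The operator

$$\mathcal D_N=\sum_i\prod_{l\ne i}\frac{Qz_i-z_l}{z_i-z_l}\,\mathsf T_i$$

has eigenfunction $\chi_{\lambda^k}$ with eigenvalue $E_k$. For $g$ analytic and nonzero near $1$, the residue theorem gives

$$\frac{\mathcal D_N\prod_ig(z_i)}{\prod_ig(z_i)}=\frac1{Q-1}\oint\prod_i\frac{Qw-z_i}{w-z_i}\,\frac{g(Qw)}{g(w)}\,\frac{dw}{2\pi\mathrm iw},$$

where the contour is a small circle around $1$ that encloses the $z_i$.

Apply $\mathcal D_N$ to the first identity in (5), and then use the second identity. The integrand becomes a product over $i\le N'$ of

$$g_w(z_i)=\kappa(z_i)^{k'}\frac{(Qw-z_i)(w-1)}{(w-z_i)(Qw-1)},$$

multiplied by

$$G_k(w)=\Big(\frac{Qw-1}{w-1}\Big)^N\Big(\frac{\kappa(Qw)}{\kappa(w)}\Big)^k.$$

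Now apply $\mathcal D_{N'}$, with a smaller contour in a variable $v$, and set all $z_i=1$. The resulting integrand for $\mathbb E[E_kE_{k'}]$ is that for $\mathbb EE_k\,\mathbb EE_{k'}$ times

$$\frac{Q(w-v)^2}{(w-Qv)(Qw-v)}=1+\frac{(Q-1)^2wv}{(w-Qv)(Qw-v)}.$$

Therefore

$$\operatorname{Cov}(E_k,E_{k'})=\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{G_k(w)G_{k'}(v)}{(w-Qv)(Qw-v)}\,dv\,dw.\tag{10}$$

*Estimating the integral.* Substitute $w=(1+(1-q)\sigma)/(1-q\sigma)$. Expand the $w$ contour to $|\sigma|=\sigma_k:=\sqrt{N/(q(1-q)k)}$, and then the $v$ contour to $|\sigma|=\sigma_{k'}$. In the bulk, $c\le\sigma_{k'}<\sigma_k\le(1-c)/q$ and $\sigma_k-\sigma_{k'}\ge cun^{-1/3}$. Since $u$ is large, no pole is crossed, and both factors in the denominator of (10) have modulus at least $cun^{-1/3}$.

We have $\log G_k(w)=\int_0^\beta H(e^sw)\,ds$, where

$$H(w)=\frac{Nw}{w-1}+\frac{kqw}{\kappa(w)}=qk+(1-q)N+\frac N\sigma+q(1-q)k\sigma.$$

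At $\sigma=\sigma_ke^{\mathrm i\varphi}$, $|\varphi|\le\pi$, this is real and at most $x_*+C-cn\varphi^2$. Its derivative is $O(n|\varphi|)$, and its second derivative nearby is $O(n)$. Hence

$$\log|G_k(w)|\le\beta x_*-cn\beta\varphi^2+C(n\beta^2|\varphi|+n\beta^3+\beta)\le\beta x_*-\tfrac c2n\beta\varphi^2+C.$$

Thus $\oint|G_k|\,|dw|\le CQ^{x_*}(n\beta)^{-1/2}$. The right side of (9) is at most $Cn^{2/3}(r^3u^{-2}+e^{-cr})$, which proves (8). □

We now analyze the algorithm. Let $\mathcal G$ be the event that Lemma 6(a) holds for every source at all ages in $[\delta t/2,t]$ and that, if $p>0$, every node that was eligible to recover $\epsilon t$ slots before the snapshot has recovered. Then $\mathbb P(\mathcal G)=1-o(1)$ uniformly.

**Claim 1.** *Let $\eta<\delta/8$, and let $\epsilon$ be small enough. On $\mathcal G$, for large $t$, step 2 selects exactly $S$ triples, one within $\eta t$ of each source.*

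*Proof of Claim 1.* A node of $O$ belongs to $\zeta_i+(1+\epsilon)t_i\mathcal B$ for some $i$. It is not in $\zeta_i+(t_i-3\epsilon t)\mathcal B$, since there it would have recovered if $p>0$, and would have only infected neighbors if $p=0$. So $O$ lies within $C\epsilon t$ of the boundaries of the regions.

Conversely, consider a boundary point of one region at distance at least $\delta t/2$ from the others. Within $C\epsilon t$ of it there are both informed and susceptible nodes, and hence a node of $O$. So every true triple is accepted.

For small $\epsilon$, every accepted triple is within $\eta t$ of a true one. Otherwise, take counterexamples with $\epsilon\to0$, center them at the accepted position, rescale by $t$, and pass to a subsequential limit. An arc of the accepted ellipse then lies in finitely many segments and ellipses, all different from it. This is impossible, since each meets it in finitely many points.

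Finally, exposure implies $|\theta_i-\theta_j|\ge\delta t/2$ for $i\ne j$. The accepted triples therefore form $S$ groups, of diameter at most $2\eta t$ and more than $2\eta t$ apart. □

**Claim 2.** *Fix a small $\rho$, and let $M=(M_1,M_2,M_3)$. There is a matrix $\mathbf J$, with least singular value at least $c>0$, such that for integer triples $\theta,\theta'$ within $\eta t$ of $\theta^\circ$,*

$$|M(\theta)-M(\theta')-\mathbf J(\theta-\theta')|\le(C\eta+o(1))|\theta-\theta'|.$$

*The constants $c$ and $C$ do not depend on $\eta$, once $\eta$ is small.*

*Proof of Claim 2.* Let $\mathbf J$ be the Jacobian at $\theta^\circ$ of the map obtained from $M$ by replacing $\bar L$ with $f$. Use the basis $(1,-1,0)$, $(0,1,0)$, $(0,-1,1)$ of $\mathbb Z^3$. The first vector increases $M_r$ by exactly one. The second gives a telescoping sum, controlled by the first part of Lemma 6(b). The third is controlled by the second part. In each case the increment agrees with $\mathbf J$ up to $C\eta+o(1)$. Summing along a lattice path of length at most $C|\theta-\theta'|$ gives the estimate.

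Write $\tilde h=h-a-b$. Up to an invertible change of columns, the entries of $\mathbf J$ are the block averages of

$$1,\qquad\frac{\tilde h}{\sqrt{s^2-\tilde h^2}},\qquad\frac s{\sqrt{s^2-\tilde h^2}}.$$

A nontrivial combination of these functions has at most two zeros, because a line meets a semicircle at most twice. It therefore cannot have zero integral over three consecutive intervals. Rescaling by $t$ and using compactness gives the lower bound on the singular value. □

On $\mathcal G$, Claim 1 and exposure guarantee that $w^\circ$ exists, and that only the corresponding source $\theta_i=(a,b,t_i)$ reaches the disc of step 4. For small $\rho,\eta,\epsilon$, its last informed node $v$ on each of the chosen diagonals lies well inside the disc. Since $v+(1,-1)$ is susceptible, $v+(1,0)$ was susceptible one slot earlier, so $v$ has not recovered. Hence $X(h)=a+L_{t_i}(h-a-b)$, where $L$ is the front of this source.

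The blocks are chosen from the data, but there are only $O(1)$ possible choices of a source, a side and a bulk block. By Lemma 7 and Chebyshev's inequality, all the corresponding averages are within $c'Rt^{1/6}$ of their means, except with probability $C(c'R)^{-2}$. On this event, step 5 gives $\max_r|M_r(\hat\theta_i)-M_r(\theta_i)|\le2c'Rt^{1/6}$. For small $\eta$ and $c'$, Claim 2 completes the proof. □

## 6 Proof of Theorem 2

The main estimate is the following.

**Lemma 8.** *Let $\ell$ be the vector of all $\ell_n(k)$ with $k$ in a fixed bulk range. For every integer $m$, the laws of $\ell$ and $\ell+(m,\dots,m)$ are within total variation distance $C|m|n^{-1/6}$.*

Shifting only the top row is too costly, because it occasionally comes close to the second row. We move nearby rows together. The same principle is used in Richthammer's proof of translation invariance for planar particle systems with hard cores [21].

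### 6.1 The Cost of One Step

Let $\nu^+$ be obtained from $\nu$ by either kernel in (4). For $r\in\{1,2\}$, the vector $\nu^++ru_j$ is a possible successor of $\nu+ru_j$, and

$$W_r:=\log\frac{P(\nu+ru_j,\nu^++ru_j)}{P(\nu,\nu^+)}=\log R_{j,r}(\nu^+)-\log R_{j,r}(\nu).\tag{11}$$

Thus $-\mathbb EW_r\ge0$ is the relative entropy of the shifted step with respect to the true kernel.

**Lemma 9.** *Let $\nu$ have $N$ rows, with $cn\le N\le n$ and $\nu_1\le n$. There is a constant $v_0>0$ with the following property. If $1\le j\le K$ and $V:=V_j(\nu)\le v_0$, then*

$$-\mathbb EW_r\le CV^2,\qquad\mathbb EV_j(\nu^+)\le V+CV^2.$$

*For an up step, moreover, $|W_r|\le CV$, and adding $ru_j$ is a bijection between the two sets of successors.*

*Proof.* The second inequality follows from the first, since $V_j(\nu^+)-V=2W_1-W_2$ and $\mathbb EW_1\le0$. Let $g=d_{j,j+1}(\nu)$. By (7), $g^{-2}\le4V$, so we may assume $g\ge2$.

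For an up step, $g\ge2$ gives the bijection, and hence $\mathbb Ee^{W_r}=1$. Each $d_{il}$ changes by at most one, so $|W_r|\le CV$. Therefore $-\mathbb EW_r=\mathbb E(e^{W_r}-1-W_r)\le CV^2$.

For a down step, put $\Delta_l=\nu_l-\nu_l^+$ and $\Sigma_l=\Delta_1+\dots+\Delta_l$. We first show that

$$\|\Sigma_l\|_2\le Cl,\qquad\mathbb Ee^{c\Sigma_K}\le C.\tag{12}$$

The argument also applies to a step from $\nu+ru_j$. For $l>N/2$, use $\Sigma_l\le n+2$. For $l\le N/2$, condition on the rows of $\nu^+$ after the $l$th. The first $l$ rows then have weight

$$D(\nu_1^+,\dots,\nu_l^+)\prod_{i\le l}F(\nu_i^+-i),\qquad F(y)=\prod_{l<m<N}(y-\nu_m^++m),$$

on the product of the intervals $[\nu_{i+1},\nu_i]$. On this range, $F(y+1)/F(y)\ge(1+1/(3n))^{N/2-1}\ge1/\vartheta$ for a constant $\vartheta<1$.

Compare this with the law of weight $D(\nu_1^+,\dots,\nu_l^+)\vartheta^{\Sigma_l}$ in which the lower bound on $\nu_l^+$ is removed. The latter law is log-supermodular, and the former has an increasing density with respect to it. By FKG and truncation, $\Sigma_l$ is stochastically smaller under the former law. Under the latter, Pieri's rule shows that $\Sigma_l$ has generating function $((1-\vartheta)/(1-\vartheta z))^l$. This proves (12).

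With $\psi(d)=\log(1+r/d)$ and $d_{il}=d_{il}(\nu)$, we have

$$W_r=\sum_{i\le j}\Big[\sum_{j<l<N}\big(\psi(d_{il}-\Delta_i+\Delta_l)-\psi(d_{il})\big)-\psi(d_{iN})\Big].$$

Since $-2/d^2\le\psi'(d)<0$,

$$W_r\ge-Z,\qquad Z=2K\Big(\sum_{j<l<N}\frac{\Delta_l}{d_{jl}^2}+\frac1{N-K}\Big).$$

The weights $d_{jl}^{-2}$ decrease in $l$, and $V\ge c/n$ by (7). Summation by parts and (12) therefore give $\|Z\|_2\le CV$.

On the event $\mathcal E=\{\Sigma_j\le g/2\}$, we also have $W_r\le CV\Sigma_j$. For small $v_0$, (12) yields $\mathbb E[e^{W_r}-1-W_r;\mathcal E]\le CV^2$. By (11), $\mathbb E[e^{W_r};\mathcal E]$ is the probability that $\Sigma_j\le g/2$ in a step from $\nu+ru_j$. This is at least $1-Ce^{-cg}$. Hence

$$-\mathbb EW_r\le CV^2+Ce^{-cg}+\|Z\|_2\,\mathbb P(\mathcal E^c)^{1/2}\le CV^2,$$

where the last step uses (12) and $g^{-2}\le4V$. □

### 6.2 Proof of Lemma 8

Let the bulk range be $[k_1,k_2]$. Choose $k_0$ in a larger bulk range with $k_1-k_0\ge cn$. *Round $k$* consists of the steps $\mu^{k-1}\to\lambda^k\to\mu^k$.

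Alongside the ensemble we build a second sequence. Until the construction stops, it equals the ensemble plus $u_j$, where $j\in\{0,\dots,K\}$ is a random marker. Before round $k_0$ the marker is $0$. Define $V_0=n^{-2/3}$. Let $A$ be a large constant, chosen below, and put $v_1=\min\{v_0/16,1/A\}$.

For $k_0\le k\le k_2$, write $\mu=\mu^{k-1}$ and $U_k=V_j(\mu)$, and proceed as follows.

1) Stop if $U_k>v_1$, $V_*(\mu)>v_1$ or $\Phi(\mu)>C_0$.

2) Let $j'\in\{1,\dots,K\}$ attain $V_*(\mu)$, and sample $\lambda=\lambda^k$. Let $\Lambda$ be the event that $\mu+u_j\prec'\lambda+u_{j'}$. On $\Lambda$, move the marker to $j'$ with probability $AU_k$.

3) Perform the down step with the marker fixed.

After stopping, or after round $k_2$, the second sequence follows (4) independently. At a stop, $U_k$ is frozen.

**Claim 3.** *In a round that does not stop, $\mathbb P(\Lambda\mid\text{past})\ge c_1$, where $c_1>0$ does not depend on $A$.*

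*Proof of Claim 3.* Assume $j\ne j'$, and let $m=\max\{j,j'\}$. Since $V_m(\mu)\le v_0$, we have $\mu_m>\mu_{m+1}$. Given $\lambda$, define $\lambda^\circ$ by setting the first $m$ increments to $0$ if $j'>j$, and to $1$ if $j'<j$. Then $\lambda^\circ$ is a successor of $\mu$ that satisfies $\Lambda$. This map is at most $2^K$-to-one, and

$$\frac{P(\mu,\lambda)}{P(\mu,\lambda^\circ)}\le C\prod_{i\le K,\ l>i}\Big(1+\frac4{d_{il}(\mu)}\Big)\le Ce^{4K(K+C_0)}.\qquad\square$$

**Claim 4.** *For large $A$,*

$$\mathbb EU_{k_2+1}+\sum_{k=k_0}^{k_2}\mathbb E[U_k^2;\ \text{no stop up to round }k]\le Cn^{-1/3}.\tag{13}$$

*Proof of Claim 4.* Consider a round that does not stop, and write $U=U_k$ and $V_*=V_*(\mu)$. By (7), an up step changes each $V_i$ by a factor of at most $16$. Let $U'$ be the value of $V$ at the new marker after the up step. Lemma 9 and Claim 3 give

$$\mathbb E[U'\mid\text{past}]\le U+CU^2+AU(16V_*-c_1U/16).$$

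Also $U'\le16\max\{U,V_*\}\le v_0$. By Lemma 9, the down step adds at most $C(U^2+V_*^2)$ in expectation. These bounds also hold for the marker $0$, since $V_0$ is constant. The constants do not depend on $A$. Since $16UV_*\le c_1U^2/32+CV_*^2$, we can fix $A$ so that

$$\mathbb E[U_{k+1}-U_k\mid\text{past}]\le-U_k^2+CV_*^2.$$

Sum over $k$, and use $U_{k_0}=n^{-2/3}$ and Lemma 5. □

**Claim 5.** *The relative entropy of the second sequence with respect to the ensemble is at most $Cn^{-1/3}$.*

*Proof of Claim 5.* By the chain rule and convexity, we may sum the entropies of single steps conditional on the joint past of both sequences and the marker.

In an up step, the second sequence moves to a successor $\tilde\lambda$ of $\mu+u_j$ with probability

$$P(\mu,\tilde\lambda-u_j)\big(1-AU_k\mathbf 1_\Lambda(\tilde\lambda-u_j)\big)+AU_k\,P(\mu,\tilde\lambda-u_{j'})\mathbf 1_\Lambda(\tilde\lambda-u_{j'}).$$

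Divide by $P(\mu+u_j,\tilde\lambda)$. The first term becomes $1+O(U_k)$ by Lemma 9. The second becomes $O(U_k)$, because whenever it is nonzero,

$$\frac{P(\mu,\tilde\lambda-u_{j'})}{P(\mu+u_j,\tilde\lambda)}=\alpha^{j-j'}\frac{D(\tilde\lambda-u_{j'})}{D(\tilde\lambda)}R_{j,1}(\mu)\le Ce^{K(K+C_0)}.$$

Relative entropy is at most the $\chi^2$ divergence, so the up step costs at most $CU_k^2$. The down step costs $-\mathbb EW_1\le C(U_k^2+V_*^2)$. All other steps cost nothing. Now use (13) and Lemma 5. □

By (13), Lemma 5 and Markov's inequality, the construction stops with probability at most $Cn^{-1/3}$. Until then, the marker leaves $0$ with probability at least $cn^{-2/3}$ in each round, and it never returns. So, except with probability $Cn^{-1/3}$, the top row of the second sequence equals $\lambda_1^k+1$ for all $k\in[k_1,k_2]$.

Let $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. Its square is at most the relative entropy, and at most $2d_{TV}$. The law of the top row of the second sequence on $[k_1,k_2]$ is therefore within Hellinger distance $Cn^{-1/6}$ of the laws of both $\ell$ and $\ell+(1,\dots,1)$. Translation invariance and the triangle inequality give the bound $C|m|n^{-1/6}$ for a shift by $m$. Since $d_{TV}\le d_H$, Lemma 8 follows. □

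### 6.3 From the Front to the Snapshot

We couple the epidemic with $\mathcal Z=\{0\}$ to the one with $\mathcal Z=\{z\}$ or $\{0,z\}$. Both start at time $0$. Let $n=\lfloor\gamma t\rfloor$, where $\gamma\in(0,1)$ is so small that the clusters around different points $t\xi_j$ cannot touch by time $n+1$. Up to time $n$ these clusters are independent.

*Restarting.* Let $\mathcal F$ be the set of nodes whose infection time is at most $n$ and has the parity of $n$. Conditional on the past, the informed sets after time $n$ have the same law as those of an epidemic started from $\mathcal F$ at time $n$ with fresh passage times. Indeed, every other informed node has a vertical neighbor in $\mathcal F$, so the restarted epidemic reaches it at time $n+1$. All future horizontal attempts then occur in the same slots. An informed node with a susceptible vertical neighbor was infected at time $n$, and so belongs to $\mathcal F$.

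*Coupling the relevant part of $\mathcal F$.* By the covering assumption, the compact set

$$E=\partial\mathcal B\setminus\bigcup_{j\ge2}\operatorname{int}(\xi_j+\mathcal B)$$

lies in some $\Gamma_{\delta'}$. Let $\mathcal R$ be a thin open neighborhood of $\Gamma_{\delta'}$.

For a source at $(a,b)$ with $a+b$ even, a node $(x,h-x)$ in the right half of $n\mathcal R$ belongs to $\mathcal F$ exactly when $h\equiv n\pmod 2$ and $x\le a+L_n(h-a-b)$. Only bulk diagonals occur. By Lemma 8, moving the source by $(m,-m)$ changes the law of this half of $\mathcal F\cap n\mathcal R$ by at most $C|m|n^{-1/6}$. Reflections give the same bound for a move by $(m,m)$, and for the left half. The vector $z$ is a sum of two such moves.

If $\mathcal Z=\{0,z\}$ and $|z_2|\le|z_1|$, the right source reaches each node of its own column no later than the left source does. So the right half is that of the right source alone, and likewise on the left. In all cases the two halves are independent.

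We can thus make $\mathcal F\cap n\mathcal R$ agree in the two epidemics, except with probability $C|z|t^{-1/6}$. Use the same outer clusters and the same fresh passage times in both.

*The rest of $\mathcal F$ is forgotten.* For small $\epsilon$, there are no points $v,w\in\mathbb R^2$ such that

$$v\in(1+\epsilon)\mathcal B\setminus\mathcal R,\qquad w-\gamma v\in(1+\epsilon)(1-\gamma)\mathcal B,\qquad w\notin\bigcup_{j\ge1}\big(\xi_j+(1-2\epsilon)\mathcal B\big).\tag{14}$$

Otherwise, a limit as $\epsilon\to0$ gives $w=\gamma v+(1-\gamma)v'\in E$ with $v,v'\in\mathcal B$ and $v\notin\mathcal R$. Points of $E$ are extreme points of $\mathcal B$, so $v=w\in\mathcal R$, a contradiction.

Suppose that at some time in $[(1-\epsilon)t,t]$ a node is informed in only one epidemic. It was reached from a node of $\mathcal F$ in the middle cluster and outside $n\mathcal R$. Apply Lemma 6(a), with $\epsilon/2$, to the middle cluster, to the fresh clusters of its $O(t^2)$ nodes, and to all sources of the other epidemic. Outside an event of probability $o(1)$, rescaling the two nodes then gives a solution of (14).

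Hence the informed sets agree throughout $[(1-\epsilon)t,t]$, except with probability $C|z|t^{-1/6}+o(1)$. This proves the theorem if $p=0$. If $p>0$, use the same recovery coin for each node and slot. Nodes that become eligible during this interval behave identically in both epidemics. Nodes that were eligible earlier have recovered in both, except with probability $Ct^2(1-p)^{\epsilon t/2}$. So the snapshots agree. □

## 7 Proof of Theorem 3

(a) The first assertion follows from Theorem 1. For the second, use example (1) with the middle source at $z^{(i)}=(im,-im)$, $i=1,\dots,J$, where $J$ is fixed and $m=\lceil2r_t\rceil+1$. These configurations are exposed for small $\delta$, because $\xi_j+(\sqrt q,0)$ lies in no other $\xi_l+\mathcal B$. The $J$ success events of an estimator are disjoint. By Theorem 2, all $J$ laws are within $o(1)$ of $P_{\{0\}}$. So some success probability is at most $1/J+o(1)$, and $J$ is arbitrary.

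(b) The impossibility follows from Theorem 2 with $z=(\lceil D_t\rceil,-\lceil D_t\rceil)$.

For the test, take $\delta$ small, $\theta^\circ=(0,0,t)$ and $w^\circ=(\sqrt q\,t,0)$. Let $Y_r^+$ and $Y_r^-$ be the averages of step 4 for the snapshot and for its reflection through the origin. Declare that there is one source if some node $z$ with $|z|\le\eta t$ satisfies

$$Y_r^\pm\le M_r(\pm z,t)+Rt^{1/6}\qquad\text{for both signs and }r=1,2,3.\tag{15}$$

As in Section 5, with a union bound over $\mathcal Z$, the observed front is the maximum of the fronts of the sources in $\mathcal Z$ with probability $1-o(1)$. If $|\mathcal Z|=1$, Lemma 7 shows that (15) holds with probability at least $1-CR^{-2}-o(1)$.

Otherwise, fix two sources at distance at least $D_t$. With the same probability, each of them, say $\zeta$, satisfies $Y_r^\pm\ge M_r(\pm\zeta,t)-Rt^{1/6}$. If (15) also holds, then Claim 2, used with both signs, gives

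$$\max_r\big|(\mathbf J(\zeta-z,0))_r\big|\le2Rt^{1/6}+(C\eta+o(1))|\zeta-z|.$$

Thus both sources are within $CRt^{1/6}$ of $z$. This is impossible if we let $R\to\infty$ with $Rt^{1/6}=o(D_t)$. □

## 8 Conclusion

In a solvable SIR model on the grid, the minimax error for locating a bounded number of exposed sources has order $t^{1/6}$, and averaging the front attains it. Between two other outbreaks, the same scale separates one source from several in the worst case. KPZ universality suggests the same exponent for other planar epidemics, including the model of [4] on the grid. This remains open, as does the case of unknown $q$.

## Appendix A: Proof of Lemma 5

The ensemble (6) is determinantal. Its kernel $\mathcal K$ is the projection onto the first $N$ orthonormal Krawtchouk functions [13, (2.7)]. We use two standard facts [22]. The probability that given distinct sites are all occupied is at most the product of their values $\mathcal K(x,x)$. The number of particles in a set is distributed as a sum of independent Bernoulli variables.

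Consider $n$ independent bits, each flipping from $0$ to $1$ at rate $q$ and back at rate $1-q$. The negative symmetrized generator of their sum is

$$\mathcal H\phi(x)=\big(q(n-x)+(1-q)x\big)\phi(x)-b_x\phi(x+1)-b_{x-1}\phi(x-1),$$

where $b_x=\sqrt{q(1-q)(x+1)(n-x)}$. Its eigenfunctions are the Krawtchouk functions, with eigenvalues $0,\dots,n$. Thus $\mathcal K=\mathbf 1_{\mathcal H<N}$. Put $\Psi(x)=(\sqrt{(1-q)x}-\sqrt{q(n-x)})^2$. Then $x_*/n$ stays away from $0$ and $1$, $\Psi(x_*)=N$, and $c\le\Psi'\le C$ within $cn$ of $x_*$.

*Density bounds.* For $0<\beta\le n^{-1/3}$, we have $\mathcal K(x,x)\le e^{\beta N}e^{-\beta\mathcal H}(x,x)$. Let

$$\mathsf G=\begin{pmatrix}-(1-q)&\sqrt{q(1-q)}\\ \sqrt{q(1-q)}&-q\end{pmatrix},\qquad\mathsf E=e^{\beta\mathsf G},\qquad v=\big(\sqrt{x_*/n},\sqrt{1-x_*/n}\big).$$

By independence of the bits, $e^{-\beta\mathcal H}(x,x)$ is the constant term of

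$$(\mathsf E_{11}+\mathsf E_{12}z)^x(\mathsf E_{22}+\mathsf E_{12}/z)^{n-x}.$$

At $z=(v_2/v_1)e^{\mathrm i\varphi}$, the two bases have modulus at most $a_1e^{-c\beta\varphi^2}$ and $a_2e^{-c\beta\varphi^2}$, where $a_i=(\mathsf Ev)_i/v_i$. The constant term is therefore at most $C(n\beta)^{-1/2}a_1^xa_2^{n-x}$. Taylor expansion gives

$$v_1^2\log a_1+v_2^2\log a_2=-\beta N/n+O(\beta^3),\qquad\log(a_1/a_2)=-\beta\Psi'(x_*)+O(\beta^2).$$

The quadratic term in the first expansion vanishes because $\langle v,\mathsf G^2v\rangle=|\mathsf Gv|^2$. Taking $\beta=n^{-1/3}$, and then $\beta=1/(rn^{1/3})$ with $r\ge1$, we obtain

$$\mathcal K(x,x)\le\begin{cases}Cn^{-1/3}e^{-c(x-x_*)/n^{1/3}},&x\ge x_*,\\ Cr^{1/2}n^{-1/3},&x\ge x_*-rn^{1/3}.\end{cases}\tag{16}$$

This proves the upper tail bound for $x_1$. It also shows that the expected number of particles above $x_*-rn^{1/3}$ is at most $Cr^{3/2}$.

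*Lower tail.* Let $C\le r\le cn^{2/3}$. The interval $[x_*-rn^{1/3},x_*-rn^{1/3}/2]$ contains at least $r/4$ disjoint intervals of length $n^{1/3}$. On each one, with center $x_0$, rescale a fixed smooth bump function to a unit vector $\phi$. Its second difference has norm $O(n^{-2/3})$, and $\Psi$ varies by $O(n^{1/3})$ on its support. Hence $\|(\mathcal H-\Psi(x_0))\phi\|\le Cn^{1/3}$.

Since $N-\Psi(x_0)\ge crn^{1/3}$, it follows that $\|(1-\mathcal K)\phi\|\le C/r$. Summing $\langle\phi,\mathcal K\phi\rangle$ over the bumps shows that the interval contains at least $r/8$ particles in expectation. Chernoff's bound gives

$$\mathbb P(x_K<x_*-rn^{1/3})\le Ce^{-cr}.\tag{17}$$

After adjusting the constants, this holds for all $r\ge1$, because the event is empty for $r>n^{2/3}$. The first assertion of the lemma follows.

*Gaps.* Let $i\le K$, $m\ge1$ and $0<\varepsilon\le1$. Put $g=\varepsilon n^{1/3}m^{2/3}$ and $r=m^{2/3}/\varepsilon$. If $x_i-x_{i+m}\le g$, then either the event in (17) occurs, or some particle at $x\ge x_*-rn^{1/3}$ has $m$ others in $[x-g,x)$. By (16), the latter event has probability at most $Cr^{3/2}(Cgr^{1/2}n^{-1/3})^m/m!$. Therefore

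$$\mathbb P(x_i-x_{i+m}\le\varepsilon n^{1/3}m^{2/3})\le Ce^{-cm^{2/3}/\varepsilon}+Cm\varepsilon^{-3/2}(C\varepsilon)^{m/2}.\tag{18}$$

There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the sum of (18) over $m\ge K=20$ is at most $C\varepsilon^8$.

Taking $i=1$, we see that

$$\Xi=\max_{m\ge K}\frac{n^{1/3}m^{2/3}}{x_1-x_{1+m}}$$

has a bounded fourth moment. Choose $j\le K$ to maximize $x_j-x_{j+1}$. For every $l>j$,

$$x_j-x_l\ge\frac{x_1-x_{\max\{l,K+1\}}}K\ge\frac{cn^{1/3}l^{2/3}}\Xi.$$

By (7), $V_*\le C\Xi^2n^{-2/3}$, which proves the second assertion.

Finally, take $i=K$ in (18). Use $\varepsilon=n^{-1/6}$ for $K\le m\le\sqrt n$, and $\varepsilon=\varepsilon_0$ for $m>\sqrt n$. Except with probability $Cn^{-4/3}$,

$$\Phi\le K+n^{-1/6}\sum_{m\le\sqrt n}m^{-2/3}+\varepsilon_0^{-1}n^{-1/3}\sum_{m\le n}m^{-2/3}\le C_0.\qquad\square$$
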